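\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\lend}{\textnormal{\textsc{Lend}}_S}
\newcommand{\lnm}{\textnormal{\textsc{Lend-and-Match}}\xspace}
\newcommand{\mnm}{\textnormal{\textsc{Mix-and-Match}}\xspace}

\title{Lend and Match:\\ The Gains from Trade of Strategyproof Pairwise Kidney Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hospitals join a kidney exchange to obtain transplants that they could not arrange alone. We ask how many of these additional transplants, the \emph{gains from trade}, a strategyproof mechanism without payments can guarantee. We use the model of pairwise exchange studied by Ashlagi, Fischer, Kash, and Procaccia. Each of $n$ agents owns some vertices of a graph, may hide any of them, and may afterwards match its hidden and unmatched vertices privately. Their \mnm mechanism secures half of the optimal welfare, but may produce no gains at all.

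For every $n\ge2$, we show that the best worst-case approximation ratio for the gains from trade among universally strategyproof mechanisms is exactly $n(n+1)/2$. It is attained in polynomial time by \lnm, which draws one or two agents at random and lets only them benefit. Strategyproofness in expectation helps only in lower order terms, as the ratio remains at least $(n-1)(n-2)/2$. The same technique raises the lower bound for social welfare under strategyproofness in expectation from $5/4$ to $3/2$ when $n\ge3$.
\end{abstract}

\section{Introduction}

A patient whose willing kidney donor is incompatible can sometimes swap donors with another such patient. A hospital can arrange these swaps among its own patients. A clearinghouse that pools the patients of several hospitals can arrange more, but it only knows the patients that the hospitals choose to enroll, and a hospital may do better by keeping some of them back.

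Ashlagi, Fischer, Kash, and Procaccia~\cite{AFKP} gave a prior-free analysis of this problem. Donor--patient pairs are the vertices of a graph, possible swaps are its edges, and hospitals are agents who own disjoint sets of vertices. A mechanism is \emph{strategyproof} (SP) if no agent can get more of its vertices matched, in expectation, by hiding some. It is \emph{universally SP} if it is a lottery over deterministic SP mechanisms. Their mechanism, \mnm, is universally SP and matches in expectation at least half as many vertices as a maximum matching.

This guarantee gives the clearinghouse credit for transplants that would have taken place without it. Consider a path on four vertices, where one agent owns the two middle vertices and another owns the two ends. Two vertices are matched if the agents act alone, and four can be matched if they cooperate. \mnm always matches the middle edge. It meets its guarantee, and no patient is better off for it.

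We therefore measure a mechanism by its \emph{gains from trade}: the number of vertices it matches, minus the number that the agents can match on their own. This quantity is the reason to operate a clearinghouse, and we determine what share of it is compatible with truthful participation.

\par\medskip
\noindent\textbf{Our results.}
Throughout, exchanges are pairwise, there are no payments, and guarantees are worst-case. Our main result is exact for every number of agents.

\par\medskip
\textsc{Corollary~\ref{cor:main}.}
\emph{For $n\ge2$ agents, the optimal approximation ratio for the gains from trade among universally SP mechanisms is $n(n+1)/2$. Among all randomized SP mechanisms it lies between $(n-1)(n-2)/2$ and $n(n+1)/2$.}
\medskip

Section~\ref{sec:lb} contains the lower bounds. An additional exchange may require several agents to rearrange patients whom they could have matched internally. These agents get nothing out of the rearrangement, and each of them can veto it by hiding. We construct a graph with room for one additional exchange in which any two agents can veto every way of realizing it except their own. Strategyproofness only constrains individual agents, but two successive applications of it show that the claims of all pairs of agents must be honored simultaneously.

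Sections~\ref{sec:det} and~\ref{sec:rand} give the matching mechanism, \lnm. It selects one or two beneficiaries at random. All other agents lend their internally matched vertices, which stay matched but may change partners. If there are two beneficiaries, they must gain equally. The restriction to so few beneficiaries looks wasteful, but the lower bound shows that no universally SP mechanism has a better guarantee.

Vetoes also give a new bound for the objective of~\cite{AFKP}. The best lower bound we know of for SP mechanisms was $5/4$, due to Caragiannis, Filos-Ratsikas, and Procaccia~\cite{CFP}.

\par\medskip
\textsc{Theorem~\ref{thm:welfare}.}
\emph{If $n\ge3$, no randomized SP mechanism provides an $\alpha$-approximation to social welfare for $\alpha<3/2$.}
\medskip

Finally, the loss of gains does not require large hospitals. With more than $2^s$ agents, the ratio for the gains from trade is at least $2^s$ even on forests in which every agent has at most $2s+1$ vertices (Theorem~\ref{thm:small}).

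\par\medskip
\noindent\textbf{Open problems and future work.}
We do not determine the optimal ratio for social welfare, and we do not settle the conjecture of~\cite{AFKP} on deterministic approximation of social welfare. For the gains from trade, a lower order gap remains for mechanisms that are SP only in expectation. It would also be interesting to know whether a ratio independent of $n$ is possible when the agents have bounded size, or when the optimal gains are a constant fraction of the optimal welfare.

\section{Related Work}

\noindent\textbf{Work on hospital incentives.}
Roth, S\"onmez, and \"Unver~\cite{RSU} observed that no SP mechanism always finds a maximum matching. Ashlagi et al.~\cite{AFKP} studied approximations to social welfare, following the agenda of Procaccia and Tennenholtz~\cite{PT}. They proved a randomized upper bound of $2$ and a deterministic lower bound of $2$. (The conference version also states a randomized lower bound of $4/3$, which is $8/7$ in the journal version.) Caragiannis et al.~\cite{CFP} gave a $3/2$-approximation for two agents, and lower bounds of $5/4$ for truthfulness in expectation and $3/2$ for universal truthfulness. Esfandiari and Kortsarz~\cite{EK} considered mechanisms with low variance, and mechanisms that are truthful up to an additive term. All of these bounds concern the total number of matches.

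Much better guarantees are known in random models~\cite{AR,TP}, and Blum and G\"olz~\cite{BG} study chains in a semi-random one. The benefit of pooling is an explicit subject of Toulis and Parkes~\cite{TP}, who compute its order of magnitude in random graphs. We are not aware of an earlier prior-free guarantee for this benefit.

\par\medskip
\noindent\textbf{Work on related mechanism design problems.}
The distinction between welfare and gains from trade is standard in bilateral trade, where priors and payments allow a constant fraction of the gains to be recovered~\cite{DMSW}. Two of our ideas have close relatives elsewhere. In impartial selection, Alon et al.~\cite{AFPT} make some agents ineligible so that their reports can be trusted, and our lenders play a similar role. Requiring equal gains is the idea behind Kalai's proportional bargaining solutions~\cite{Kalai}, and is akin to the fixed-proportion trading of Barber\`a and Jackson~\cite{BJ}.

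\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents, where $n\ge2$. A \emph{graph} $G=(V,E)$ is finite and undirected, and comes with a partition of $V$ into possibly empty sets $V_1,\dots,V_n$. We write $V(M)$ for the set of vertices covered by a matching $M$, and $\nu(G)$ for the size of a maximum matching of $G$. Let $\nu_i(G)=\nu(G[V_i])$. The utility of agent $i$ is $u_i(M)=|V(M)\cap V_i|$.

A \emph{deterministic mechanism} $f$ assigns a matching $f(G)$ to every graph $G$. A \emph{randomized mechanism} assigns a random matching, and includes the deterministic case. A mechanism is \emph{SP} if for every $G$, every $i\in N$, and every $H\subseteq V_i$,
\begin{equation}\label{eq:sp}
\E\bigl[u_i(f(G))\bigr]\ \ge\ \E_{M\sim f(G-H)}\bigl[u_i(M)+2\nu(G[V_i\setminus V(M)])\bigr].
\end{equation}
The second term on the right counts the hidden and unmatched vertices that agent $i$ matches privately after seeing the outcome. This is the definition of~\cite{AFKP}. A mechanism is \emph{universally SP} if it is a probability distribution over deterministic SP mechanisms.

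The \emph{gain} of agent $i$ from a matching $M$ of $G$, and the total gain, are
\[
g_i(M)=u_i(M)-2\nu_i(G),\qquad g(M)=\sum_{i\in N}g_i(M)=2|M|-2\sum_{i\in N}\nu_i(G).
\]
Gains are always computed in the graph whose matching is being considered. In particular, $g_i(f(G'))$ is computed in $G'$. Note that $g(M)$ is even. Let $g^*(G)$ be the total gain of a maximum matching. A mechanism provides an \emph{$\alpha$-approximation to the gains from trade} if
\[
g^*(G)\le\alpha\cdot\E[g(f(G))]\qquad\text{for all }G.
\]
It provides an \emph{$\alpha$-approximation to social welfare} if $\nu(G)\le\alpha\cdot\E[|f(G)|]$ for all $G$.

We use the following standard facts about matchings. An \emph{$A$-augmenting path} is a path that alternates between edges outside and inside a matching $A$ and joins two vertices not covered by $A$.

\begin{lemma}\label{lem:std}
Let $A$ and $M$ be matchings of a graph.
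\begin{enumerate}
\item The symmetric difference $A\Delta M$ consists of vertex-disjoint alternating paths and cycles. The ends of the paths are exactly the vertices of $V(A)\Delta V(M)$, and at least $|M|-|A|$ of the paths are $A$-augmenting.
\item Switching $A$ along vertex-disjoint $A$-augmenting paths gives a matching that covers exactly $V(A)$ and the ends of these paths. In particular, some maximum matching covers $V(A)$.
\end{enumerate}
\end{lemma}

A \emph{base} of $G$ is a union of maximum matchings of $G[V_1],\dots,G[V_n]$. Given a base, we call its edges \emph{links} and the vertices it does not cover \emph{terminals}. Each link has a single owner. For every matching $M$,
\begin{equation}\label{eq:count}
g_i(M)=\#\{\text{terminals of $i$ covered by $M$}\}-\#\{\text{link vertices of $i$ not covered by $M$}\}.
\end{equation}
Our lower bounds use only two consequences of strategyproofness.

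\begin{lemma}\label{lem:veto}
Let $f$ be SP, let $G$ be a graph with a base, and let $i\in N$.
\begin{enumerate}
\item $\E[g_i(f(G))]\ge0$.
\item If $H$ is the vertex set of some links of agent $i$, then the remaining links form a base of $G-H$, and $\E[g_i(f(G))]\ge\E[g_i(f(G-H))]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, take $H=V_i$ in~\eqref{eq:sp}. For the second, any matching of $G[V_i\setminus H]$ can be extended by the hidden links. Hence $\nu_i(G-H)=\nu_i(G)-|H|/2$, and the remaining links form a base. The private matching in~\eqref{eq:sp} covers at least $|H|$ vertices, so subtracting $2\nu_i(G)$ from both sides gives the inequality.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Suppose an agent can hide links in such a way that it receives at least half of whatever gains remain. Then everything the mechanism still owes to the other agents is also owed to this agent. The following lemma turns this observation into a bound with one term for each pair of agents.

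\begin{lemma}\label{lem:stack}
Let $G$ be a graph with a base, and let $I\subseteq N$. For $i\in I$, let $H_i$ be the vertex set of some links of $i$. Write $G_i=G-H_i$ and $G_{ij}=G-H_i-H_j$. Suppose that
\begin{equation}\label{eq:half}
g(M)\le 2g_i(M)\qquad\text{for every $i\in I$ and every matching $M$ of $G_i$.}
\end{equation}
Then every SP mechanism $f$ satisfies
\[
\sum_{i,j\in I,\ i<j}\E[g(f(G_{ij}))]\ \le\ g^*(G).
\]
\end{lemma}
\begin{proof}
For distinct $i,j\in I$ let $\gamma_{ij}=\E[g(f(G_{ij}))]$. Adding the links in $H_i$ to a matching of $G_{ij}$ gives a matching of $G_j$ with the same gains. Thus $g\le2g_j$ also holds in $G_{ij}$. By the second part of Lemma~\ref{lem:veto},
\[
\E[g_j(f(G_i))]\ \ge\ \E[g_j(f(G_{ij}))]\ \ge\ \gamma_{ij}/2.
\]
Condition~\eqref{eq:half} says that $g_i\ge\sum_{j\ne i}g_j$ in $G_i$. Using both parts of Lemma~\ref{lem:veto},
\[
\E[g_i(f(G))]\ \ge\ \E[g_i(f(G_i))]\ \ge\ \sum_{j\in N\setminus\{i\}}\E[g_j(f(G_i))]\ \ge\ \sum_{j\in I\setminus\{i\}}\gamma_{ij}/2.
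\]
Now sum over $i\in I$. The agents outside $I$ have nonnegative expected gain in $G$, so the left-hand sides add up to at most $g^*(G)$.
\end{proof}

A graph with nine vertices is enough for our bound on social welfare.

\begin{theorem}\label{thm:welfare}
If $n\ge3$, no randomized SP mechanism provides an $\alpha$-approximation to social welfare for $\alpha<3/2$.
\end{theorem}
\begin{proof}
Let $I=\{1,2,3\}$ and $V_i=\{x_i,y_i,z_i\}$ for $i\in I$. The other agents have no vertices. Let $G$ be the cycle
\[
z_1 - x_2 - y_2 - z_3 - x_1 - y_1 - z_2 - x_3 - y_3 - z_1 .
\]
Its links are the edges $x_iy_i$, and $g^*(G)=8-6=2$. Put $H_i=\{x_i,y_i\}$.

The graph $G_i$ is a path on seven vertices with two links, and its middle vertex $z_i$ is the only vertex of agent $i$. A matching that covers $z_i$ has $g_i=1$ and $g\le2$. A matching that does not has $g_i=0$ and at most two edges, so $g\le0$. Hence~\eqref{eq:half} holds.

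By Lemma~\ref{lem:stack}, every SP mechanism $f$ has $\E[g(f(G_{ij}))]\le2/3$ for some $i\ne j$. The graph $G_{ij}$ consists of an isolated vertex and a path on four vertices whose middle edge is its only link. Thus $\nu(G_{ij})=2$, whereas $\E[|f(G_{ij})|]\le1+1/3$.
\end{proof}

To involve all agents we need a graph in which every two of them have an augmenting path of their own, and no two such paths can be used together. We build it from three kinds of parts.

\begin{itemize}
\item The \emph{hub} is a link $hh'$.
\item For each $j\in\{0,1,\dots,n\}$, \emph{gate $j$} is a link $p_jq_j$. The vertex $q_j$ is adjacent to both $h$ and $h'$.
\item For each $i\in N$ and $j\in\{0,1,\dots,n\}\setminus\{i\}$, \emph{arm $(i,j)$} connects a terminal $t_{ij}$ of agent $i$ to gate $j$ by a path
\[
t_{ij}-a_1-b_1-a_2-b_2-\dots-a_r-b_r-p_j .
\]
Here $a_1b_1,\dots,a_rb_r$ are new links, one for each agent in $N\setminus\{i,j\}$. If there is no such agent, $t_{ij}$ is adjacent to $p_j$.
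\end{itemize}

Agent $n$ owns the hub and gate $0$. For the other gates we need two variants. In the graph $T$, agent $j$ owns gate $j$. In the graph $U$, which we only use for $n\ge3$, agent $n$ owns all gates. In both graphs the only neighbor of a terminal belongs to another agent, so the links listed above do form a base.

Let $T_i$ be obtained from $T$ by deleting all links of agent $i$ that lie on arms. For $i\ne j$, let $T_{ij}$ be obtained by doing so for both $i$ and $j$. Define $U_i$ and $U_{ij}$ in the same way, and let $T_{ii}$ be $T_i$ with gate $i$ deleted. Call an arm \emph{intact} if none of its links has been deleted. In $T_i$ and $U_i$, an arm is intact exactly if its terminal belongs to $i$ or it leads to gate $i$.

\begin{lemma}\label{lem:graph}
Let $F$ be obtained from $T$ or $U$ by deleting any set of links other than the hub, and let $M$ be a matching of $F$.
\begin{enumerate}
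\item $g(M)\le2$. Moreover, $g^*(F)=2$ if $F$ has two intact arms whose gates are distinct and present.
\item Suppose all links of agent $i$ on arms have been deleted, and $g(M)=2$. Then $g_i(M)\ge1$. If gate $i$ has also been deleted, then $g_i(M)\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be the set of links of $F$, and consider the paths of $B\Delta M$. By~\eqref{eq:count}, each end of such a path contributes $+1$ to the gain of its owner if it is a terminal, and $-1$ otherwise. There are no other contributions.

A path with an end at $t_{k\ell}$ starts with an edge of $M$, and traverses every link that it enters. So it either ends on a link of arm $(k,\ell)$, or runs through the whole arm and through gate $\ell$. If it continues from there, it traverses the hub, and can then only go on through a different gate and outward along an arm of that gate. Consequently, a path joining two terminals consists of two intact arms, their two distinct gates, and the hub. There is at most one such path, so $g(M)\le2$. Conversely, two arms as in the first part yield a $B$-augmenting path. This proves the first part.

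For the second part, $g(M)=2$ means that one path joins two terminals and every other path has exactly one terminal end. Every intact arm whose terminal does not belong to $i$ leads to gate $i$. Hence the path joining two terminals contributes $2$ to $g_i(M)$ if it avoids gate $i$, and $1$ otherwise.

Any other path contributes at least $0$, unless it leads from a terminal of another agent to a link vertex of $i$, in which case it contributes $-1$. Since $i$ has no links left on arms, a path of this kind runs through an intact arm and contains gate $i$. At most one path of $B\Delta M$ contains gate $i$, and none does if that gate has been deleted. The claim follows.
\end{proof}

In particular, each of the graphs $T_{ij}$, $U_{ij}$, and $T_{ii}$ has optimal gain $2$. For $i\ne j$, use the arms $(i,j)$ and $(j,i)$. In $T_{ii}$, use any two of the $n$ arms whose terminals belong to $i$.

\begin{theorem}\label{thm:lb}
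With respect to the gains from trade,
\begin{enumerate}
\item if $n\ge2$, no deterministic SP mechanism has a finite approximation ratio;
\item if $n\ge2$, no universally SP mechanism provides an $\alpha$-approximation for $\alpha<n(n+1)/2$;
\item if $n\ge3$, no randomized SP mechanism provides an $\alpha$-approximation for $\alpha<(n-1)(n-2)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f$ be deterministic and SP. By Lemma~\ref{lem:veto}, $f$ never gives an agent a negative gain. On the graphs of Lemma~\ref{lem:graph} its total gain is therefore $0$ or $2$. We claim that, for $i\le j$,
\begin{equation}\label{eq:claim}
g(f(T_{ij}))=2\quad\Longrightarrow\quad\bigl(g_1(f(T)),\dots,g_n(f(T))\bigr)=e_i+e_j,
\end{equation}
where $e_i$ is the $i$th unit vector. We use the second parts of Lemmas~\ref{lem:veto} and~\ref{lem:graph}.

If $i=j$, they give $g_i(f(T))\ge g_i(f(T_{ii}))\ge2$. If $i\ne j$, they give $g_j(f(T_i))\ge g_j(f(T_{ij}))\ge1$. The total gain of $f(T_i)$ is then positive, and hence equal to $2$. A second application gives $g_i(f(T))\ge g_i(f(T_i))\ge1$, and exchanging the roles of $i$ and $j$ gives $g_j(f(T))\ge1$. In both cases~\eqref{eq:claim} follows, because the gains of $f(T)$ are nonnegative and add up to at most $2$.

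The $n(n+1)/2$ vectors $e_i+e_j$ with $i\le j$ are distinct. So $f$ has total gain $0$ on all but at most one of the graphs $T_{ij}$, which proves the first part. For a lottery over deterministic SP mechanisms, the expected gains on these graphs add up to at most $2$. Each of them has optimal gain $2$, which proves the second part.

For the third part, let $I=\{1,\dots,n-1\}$ and $i\in I$. In $U_i$ agent $i$ owns only terminals, so $g_i(M)\ge0$ for every matching $M$. By Lemma~\ref{lem:graph}, either $g(M)\le0$, or $g(M)=2$ and $g_i(M)\ge1$. Hence~\eqref{eq:half} holds for $G=U$. By Lemma~\ref{lem:stack}, the expected gains of an SP mechanism on the $(n-1)(n-2)/2$ graphs $U_{ij}$ with $i<j<n$ add up to at most $2$. Again each of them has optimal gain $2$.
\end{proof}

Theorem~\ref{thm:welfare} and the third part of Theorem~\ref{thm:lb} persist in large markets. Fix $n$, and suppose that both~\eqref{eq:sp} and the approximation guarantee are only required up to an additive error of $o(|V|)$. Take $m$ disjoint copies of the graph in question. Condition~\eqref{eq:half} holds in each copy, and hence in their union. The proof of Lemma~\ref{lem:stack} uses $O(n^2)$ instances of~\eqref{eq:sp}, so its conclusion holds up to $o(m)$. All optimal values are multiplied by $m$, and letting $m\to\infty$ gives the same bounds.

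The agents in $T$ and $U$ have $\Theta(n^2)$ vertices each. If we settle for a bound that is linear in $n$, logarithmically many vertices suffice.

\begin{theorem}\label{thm:small}
Let $s\ge1$ and $n>2^s$. No randomized SP mechanism provides an $\alpha$-approximation to the gains from trade for $\alpha<2^s$, even if the inputs are restricted to forests in which every agent has at most $2s+1$ vertices.
\end{theorem}
\begin{proof}
Identify the agents in $I=\{1,\dots,2^s\}$ with the leaves of a complete binary tree of depth $s$. For each node $v$ other than the root, create a path $P_v=a_1b_1\dots a_rb_r$ whose links $a_1b_1,\dots,a_rb_r$ belong to the agents in the subtree of the \emph{sibling} of $v$, one link each. Call $a_1$ the bottom of $P_v$ and $b_r$ its top. Give each $i\in I$ a terminal $t_i$ adjacent to the bottom of $P_i$, and give agent $n$ a single terminal $z$. Join the top of $P_v$ to $z$ if the parent $w$ of $v$ is the root, and to the bottom of $P_w$ otherwise. The resulting graph $G$ is a tree in which every $i\in I$ has $s$ links and one terminal. No terminal has a neighbor with the same owner, so the links form a base.

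An alternating path that starts at $t_i$ can only move upward. Every augmenting path therefore joins some $t_i$ to $z$. It follows that every matching $M$ has $g(M)\le2$, with equality only if $g_n(M)=1$. Since $g_n(M)\ge0$ and $g(M)$ is even, we get $\sum_{i\in I}g_i(M)\le1$.

Let $G_i$ be obtained by deleting all links of $i$. The path from $t_i$ to $z$ survives, so $g^*(G_i)=2$. For $j\ne i$, some ancestor $v$ of $j$ (possibly $j$ itself) has $i$ in the subtree of its sibling, so the path from $t_j$ to $z$ is broken in $P_v$. Hence a matching of $G_i$ with positive total gain covers $t_i$, the only remaining vertex of $i$, and $g\le2g_i$ holds in $G_i$. If $f$ is SP and provides an $\alpha$-approximation, Lemma~\ref{lem:veto} gives $\E[g_i(f(G))]\ge\E[g_i(f(G_i))]\ge1/\alpha$. Summing over $I$ yields $2^s/\alpha\le1$.
\end{proof}

\section{Deterministic Mechanisms}\label{sec:det}

The proof of Theorem~\ref{thm:lb} shows that a deterministic SP mechanism can guarantee gains to at most one set of one or two agents. We now show that it can do so for any such set, whichever agents own the interiors of the augmenting paths.

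An agent has no reason to veto if nothing it reports can bring it a gain. It is not enough to keep the \emph{number} of its matched vertices fixed, because it may care which vertices are left for the private stage. We therefore keep the \emph{set} of its matched vertices fixed.

Two beneficiaries can still veto each other, and maximizing their total gain is not SP, by the example of~\cite{RSU}. We require their gains to be equal, so that each has the same interest as the other. We also require that each keeps all the vertices of some maximum internal matching covered. This prevents a beneficiary from being compensated for an apparent loss that it later repairs with a hidden vertex.

Fix a deterministic polynomial time algorithm for maximum matching, and let $B_k$ be its output on $G[V_k]$. Let $S\subseteq N$ with $|S|\in\{1,2\}$. A matching $M$ of $G$ is \emph{$S$-admissible} if
\begin{enumerate}
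\item[(i)] $V(M)\cap V_k=V(B_k)$ for every $k\notin S$, and
\item[(ii)] for every $i\in S$ there is a maximum matching $A_i$ of $G[V_i]$ with $V(A_i)\subseteq V(M)$.
\end{enumerate}
Both conditions concern only the vertices that $M$ covers. The edges of $B_k$ and $A_i$ need not belong to $M$.

\par\medskip
\noindent$\lend$
\begin{enumerate}
\item Given $G$, consider the $S$-admissible matchings in which all agents of $S$ have the same gain.
\item Return one for which this common gain is largest, breaking ties by any fixed rule.
\end{enumerate}

The mechanism is well defined, because $\bigcup_kB_k$ is admissible and gives every agent gain $0$. The next lemma is used both for strategyproofness and for the approximation guarantee.

\begin{lemma}\label{lem:trim}
Let $A$ be a base of $G$ that contains $B_k$ for every $k\notin S$. Let $\mathcal P$ be a set of vertex-disjoint $A$-augmenting paths whose ends all belong to agents in $S$, with at least $t$ ends in $V_i$ for each $i\in S$. Then switching $A$ along some subset of $\mathcal P$ gives an $S$-admissible matching in which the agents of $S$ have a common gain of at least $t$. In particular, $g_i(\lend(G))\ge t$ for all $i\in S$.
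\end{lemma}
\begin{proof}
Switching along any subset of $\mathcal P$ gives an admissible matching, in which the gain of an agent is the number of path ends that it owns. If $|S|=1$, use all of $\mathcal P$. If $S=\{i,j\}$, let $m_{ii}$, $m_{ij}$, and $m_{jj}$ count the paths according to the owners of their ends, and assume without loss of generality that $m_{ii}\le m_{jj}$. Discard $m_{jj}-m_{ii}$ paths with both ends in $V_j$. Both agents then gain $2m_{ii}+m_{ij}\ge t$.
\end{proof}

\begin{theorem}\label{thm:sp}
For any number of agents and any set $S$ of one or two agents, $\lend$ is SP.
\end{theorem}
\begin{proof}
Suppose agent $i$ hides $H\subseteq V_i$. Let $M'=\lend(G-H)$, let $R$ be a maximum matching of $G[V_i\setminus V(M')]$, and let $M=M'\cup R$. Viewing $M$ as a matching of $G$, we must show that $g_i(\lend(G))\ge g_i(M)$.

\par\smallskip\noindent\emph{Case 1: $i\notin S$.}
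By condition (i), the vertices of $i$ covered by $M'$ are exactly those of a matching of $G[V_i\setminus H]$. Together with $R$, this is a matching of $G[V_i]$. Hence $g_i(M)\le0=g_i(\lend(G))$.

\par\smallskip\noindent\emph{Case 2: $i\in S$.}
Let $t$ be the common gain of the agents of $S$ under $M'$, computed in $G-H$. By condition (ii), $M'$ covers the vertices of a maximum matching $A_i'$ of $G[V_i\setminus H]$. Then $A_i'\cup R$ is a matching of $G[V_i]$, so
\[
d=\nu_i(G)-|A_i'|-|R|
\]
is nonnegative. Since $u_i(M)=2|A_i'|+t+2|R|$, the true gain of agent $i$ is
\begin{equation}\label{eq:true}
g_i(M)=t-2d.
\end{equation}

We compare $M$ with a suitable base of $G$. By Lemma~\ref{lem:std}, there is a maximum matching $A_i$ of $G[V_i]$ that covers $V(A_i'\cup R)$. If $S$ has a second agent $j$, let $A_j$ be a maximum matching of $G[V_j]$ whose vertices are covered by $M'$. Let $A$ be the base formed by these matchings and by $B_k$ for $k\notin S$. Note that $B_k$ is the same for $G$ and $G-H$.

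Let $L=V(A)\setminus V(M)$. This set is contained in $V(A_i)\setminus V(A_i'\cup R)$, so $L\subseteq V_i$ and $|L|\le2d$. By~\eqref{eq:count} and~\eqref{eq:true}, the set $V(M)\setminus V(A)$ contains exactly $t-2d+|L|$ vertices of agent $i$. It contains exactly $t$ vertices of agent $j$, if there is such an agent, and no others.

Now take the paths of $A\Delta M$, and discard those that have an end in $L$. At most $|L|$ paths are discarded, and each has at most one end in $V(M)\setminus V(A)$. The remaining paths are $A$-augmenting. They have at least $t-2d$ ends in $V_i$ and, if $j$ exists, at least $t-|L|\ge t-2d$ ends in $V_j$. By Lemma~\ref{lem:trim}, $g_i(\lend(G))\ge t-2d=g_i(M)$.
\end{proof}

Condition (ii) ranges over exponentially many internal matchings, but it can be handled by matroid intersection.

\begin{theorem}\label{thm:poly}
With a suitable tie-breaking rule, $\lend$ runs in polynomial time.
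\end{theorem}
\begin{proof}
We use two classical results. First, for any graph $F$, the vertex sets $X$ with $\nu(F-X)=\nu(F)$ are the independent sets of a matroid $\mathcal D(F)$, the dual of the matching matroid~\cite{EF}. Its bases are the sets left uncovered by maximum matchings. Second, a largest common independent set of two matroids can be found in polynomial time, given polynomial time independence tests~\cite{Edmonds}.

Let $F$ be obtained from $G$ by deleting $V_k\setminus V(B_k)$ for all $k\notin S$. Let $W=\bigcup_{i\in S}V_i$ and $d_i=|V_i|-2\nu_i(G)$, and fix an integer $t$ with $0\le t\le\min_{i\in S}d_i$. We claim that some admissible matching gives every agent of $S$ a gain of at least $t$ if and only if $\mathcal D(F)$ has a basis $X\subseteq W$ such that
\begin{equation}\label{eq:matroid}
X\cap V_i\text{ is independent in }\mathcal D(G[V_i])\quad\text{and}\quad|X\cap V_i|\le d_i-t\qquad\text{for all }i\in S.
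\end{equation}
Indeed, every admissible matching is a matching of $F$. Replacing it by a maximum matching of $F$ that covers its vertices preserves admissibility and lowers no gain. For a maximum matching of $F$ with uncovered set $X$, condition (i) says that $X\subseteq W$, condition (ii) is the independence condition in~\eqref{eq:matroid}, and the gain of $i\in S$ is $d_i-|X\cap V_i|$. This proves the claim.

The subsets of $W$ satisfying~\eqref{eq:matroid} are the independent sets of a direct sum of truncated matroids. So matroid intersection finds such a basis if one exists. Take the largest feasible $t$, a corresponding matching $M$, and maximum matchings $A_i$ of $G[V_i\cap V(M)]$ for $i\in S$. Together with $B_k$ for $k\notin S$, these form a base $A$ with $V(A)\subseteq V(M)$. Applying the proof of Lemma~\ref{lem:trim} to the paths of $A\Delta M$ gives an admissible matching with a common gain of at least $t$. By the choice of $t$, no larger common gain is possible.
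\end{proof}

\section{Randomized Mechanisms}\label{sec:rand}

The ends of an augmenting path belong to one or two agents, however many agents the path visits. It thus suffices to guess the owners of the ends.

\par\medskip
\noindent\lnm
\begin{enumerate}
\item \textbf{Lend:} Draw $S$ uniformly from the $n(n+1)/2$ sets of one or two agents. The agents outside $S$ are the lenders.
\item \textbf{Match:} Return $\lend(G)$.
\end{enumerate}

\begin{theorem}\label{thm:ub}
For every $n\ge2$, \lnm is universally SP, runs in polynomial time, and provides an $n(n+1)/2$-approximation to the gains from trade.
\end{theorem}
\begin{proof}
The first two assertions follow from Theorems~\ref{thm:sp} and~\ref{thm:poly}. For the third, let $B=\bigcup_kB_k$ and let $M^*$ be a maximum matching of $G$. By Lemma~\ref{lem:std}, $B\Delta M^*$ contains at least $|M^*|-|B|=g^*(G)/2$ vertex-disjoint $B$-augmenting paths. Let $m_S$ be the number of these paths for which the set of owners of the two ends is $S$.

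If $S=\{i\}$, these paths have $2m_S$ ends in $V_i$. If $S=\{i,j\}$ with $i\ne j$, they have $m_S$ ends in each of $V_i$ and $V_j$. Lenders have gain $0$, so in both cases Lemma~\ref{lem:trim} gives $g(\lend(G))\ge2m_S$. The expected total gain is therefore at least
\[
\frac{2}{n(n+1)}\sum_S2m_S\ \ge\ \frac{2}{n(n+1)}\cdot g^*(G).\qedhere
\]
\end{proof}

Combining this with Theorem~\ref{thm:lb} gives our main result.

\begin{corollary}\label{cor:main}
For $n\ge2$ agents, the optimal approximation ratio for the gains from trade among universally SP mechanisms is $n(n+1)/2$. Among all randomized SP mechanisms it lies between $(n-1)(n-2)/2$ and $n(n+1)/2$.
\end{corollary}

\section*{Discussion}

The two objectives give very different accounts of the cost of strategyproofness. Half of the optimal number of transplants can be guaranteed for any number of hospitals, while the share of the \emph{additional} transplants that can be guaranteed is $(2+o(1))/n^2$. A designer need not choose between the two guarantees. For $0<\varepsilon<1$, run \lnm with probability $\varepsilon$ and \mnm otherwise. This is universally SP, and since neither mechanism produces negative gains, it has ratio at most $2/(1-\varepsilon)$ for welfare and at most $n(n+1)/(2\varepsilon)$ for the gains from trade.

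The lower bounds use only the simplest manipulation, in which a hospital withholds patients whom it can match with each other. They remain valid if the clearinghouse can forbid private exchanges involving enrolled patients. The upper bound needs no such prohibition, so this power would not improve the optimal ratio of universally SP mechanisms.

These are worst-case statements, and we do not propose \lnm for use in practice. Our hard instances for the gains from trade have augmenting paths that visit almost every hospital, and their gains are a small part of their total welfare. They do identify what a stronger guarantee has to address: a hospital can be indispensable to an exchange from which it receives nothing. To avoid the bounds one must assume that such exchanges are rare, or find a way to reward the hospitals that make them possible.

\end{document}
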